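# Rank Centrality under Arbitrary Preferences and Uniform Sampling: Entrywise Bounds and a Hitting-Time Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

Rank Centrality scores $n$ items by the stationary distribution of a walk that moves from losers to winners. Its population score vector $\pi$ is defined for every preference matrix, and for a noiseless tournament its maximizers form the Markov set. Sharp sample complexity bounds, however, are known only under the Bradley–Terry–Luce (BTL) model. We analyze the count-based form of the algorithm on uniformly sampled pairs, with no assumption on the preferences. Let $m_0$ be the median number of comparisons until every item has lost once. We show that $O(m_0/\epsilon^2)$ comparisons give, with constant probability, $\ell_1$ error $\epsilon$ and entrywise error $\epsilon\pi_{\max}$, where $\pi_{\max}$ is the largest score. If $\pi_{\max}\le 1/2$, the algorithm needs at least $m_0$ comparisons. If $\pi_{\max}\to0$, the transition takes a single comparison: the worst $\ell_1$ error of an empirical stationary distribution drops from $2-o(1)$ to $o(1)$, in probability, when the last undefeated item loses. Finally, for $4\le k\le n/4$ and $\Delta\le1/8$, we show that $\Theta(n^2\ln k/(k\Delta^2))$ is the minimax cost of ranking the maximizers of $\pi$ at the top, over matrices with $\pi_{\max}\le 1/k$ and relative score gap at least $\Delta$.

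## 1. Introduction

Pairwise preferences are often cyclic, and stationary distributions are a standard way of selecting good items in spite of the cycles. They define the Markov set in social choice (Laslier, 1997) and the Rank Centrality (RC) algorithm in machine learning (Negahban et al., 2012).

Rajkumar et al. (2015) connected the two, and asked how many random comparisons are needed to place such winners at the top of a ranking. Their guarantees wait until every pair has been resolved, and they suggested looking for other complexity parameters. Later work showed that $O(n\ln n)$ comparisons suffice for RC under a BTL model with comparable scores (Chen et al., 2019). That model excludes cycles and makes the walk reversible and well conditioned. In a general tournament the walk is not reversible, and scores can be exponentially small or zero.

In this paper we study RC for arbitrary preferences under uniform sampling. An item that has not yet lost traps the walk, so RC cannot be trusted while such an item exists. We show that this obstruction determines the sample complexity.

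- For every preference matrix, RC reaches any fixed entrywise accuracy within a constant multiple of the time at which undefeated items disappear (Theorem 4 and Corollary 5).
- When the largest score is small, RC is accurate in $\ell_1$ at the very comparison in which the last undefeated item loses (Theorem 7).
- The resulting worst-case bound is optimal among all algorithms, in the parameter range of Theorem 8.

For noisy preferences, our target is the stationary distribution of the weighted chain, which can differ from that of the majority tournament. For noiseless tournaments the two coincide. Table 1 gives a summary.

*Table 1. Sufficient numbers of uniformly sampled comparisons, up to constants, at constant confidence. Here $b$ is the ratio of the largest to the smallest BTL score, and $\gamma_{\min}=\min_{i\ne j}|p_{ij}-\frac12|$.*

| Source | Preferences | Guarantee | Comparisons |
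|---|---|---|---|
| Rajkumar et al. (2015) | no ties | majority Markov set at top | $n^4\ln n/\gamma_{\min}^2$ |
| Chen et al. (2019) | BTL, $b=O(1)$ | entrywise | $n\ln n/\epsilon^2$ |
| Varma et al. (2020) | BTL | relative $\ell_2$ | $b^3n\ln n/\epsilon^2$ |
| Corollary 5(a) | arbitrary | entrywise and $\ell_1$ | $m_0/\epsilon^2$ |
| Corollary 5(b) | $\pi_{\max}\le1/k$ | entrywise and $\ell_1$ | $n^2\ln(2k)/(k\epsilon^2)$ |

## 2. Preliminaries and Background

### 2.1. Problem Setup

Let $n\ge3$. A *preference matrix* $P\in[0,1]^{n\times n}$ has $p_{ii}=0$ and $p_{ij}+p_{ji}=1$ for $i\neq j$. The entry $p_{ij}$ is the probability that $j$ beats $i$, and ties $p_{ij}=\frac12$ are allowed. We call $P$ a *noiseless tournament* if its entries are $0$ or $1$.

We observe $m$ independent comparisons of uniformly random pairs. Let $N_{ij}$ count those in which $i$ loses to $j$. Put $N_i=\sum_jN_{ij}$ and $\lambda=m/\binom n2$, so that $\mathbb EN_{ij}=\lambda p_{ij}$. Define
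$$d_i=\sum_jp_{ij},\qquad w_i=d_i+\tfrac12,\qquad Q=P-\operatorname{diag}(d).$$
For the analysis, label the items so that $w_1\le\dots\le w_n$. Vectors are rows. The *score vector* $\pi$ is the probability vector with $\pi Q=0$. It is unique, and $1/(2w_1)\le\pi_{\max}\le1/w_1$ (Lemmas 9 and 11).

> **Algorithm 1: Rank Centrality, count-based form**
>
> **Input:** the counts $N_{ij}$.
>
> Find a probability vector $\hat\pi$ such that
> $$\hat\pi_jN_j=\sum_i\hat\pi_iN_{ij}\quad\text{for all }j.\tag{1}$$
> **Output:** $\hat\pi$, and the items in decreasing order of $\hat\pi$.

A solution of (1) always exists, but need not be unique. This is the form of RC used by Varma et al. (2020) and Yang & Ma (2026). The form in Rajkumar et al. (2015) divides each count by the number of comparisons of that pair. Our results concern Algorithm 1.

The letters $c,C$ and the symbols $\lesssim,\asymp$ refer to absolute constants.

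### 2.2. Winners and Undefeated Items

Let $W(P)=\operatorname{argmax}_i\pi_i$. For a noiseless tournament this is the Markov set. When $W(P)\ne[n]$, its *relative gap* is
$$\Delta(P)=1-\max_{j\notin W(P)}\pi_j/\pi_{\max}.$$
A ranking places $W(P)$ *at the top* if all its members precede all other items.

Reveal the comparisons one at a time, and let $\tau$ be the number revealed when every item has first lost at least once. Let $m_0=m_0(P)$ be the least $m$ with $\Pr(\tau\le m)\ge\frac12$, or $\infty$ if there is none.

## 3. Related Work and Existing Results

Under BTL, Negahban et al. (2012) bounded the $\ell_2$ error of RC. Chen et al. (2019) obtained the optimal entrywise rate for bounded $b$ on random comparison graphs, and we adapt their leave-one-out idea. Lee et al. (2026) and Yang & Ma (2026) treat much more general comparison graphs than we do, still under BTL.

Outside BTL, the closest result we know is that of Makur & Singh (2024). They bound the $\ell_2$ error under assumptions on edge expansion and on $\pi_{\max}/\pi_{\min}$. Kenter (2013) studies stationary distributions of general random digraphs, with conditions involving the same ratio. Cooper & Frieze (2012) treat homogeneous random digraphs from a constant factor above the connectivity threshold. Shah & Wainwright (2018) give model-free guarantees for Borda scores, which are linear in $P$.

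Fischer et al. (2011) used rapid mixing of the walk on a known tournament. Dey (2017) showed that finding the Markov set takes $\Omega(n^2)$ queries in the worst case, when no gap is assumed. Theorem 7 is a hitting-time result in the style of Bollobás & Thomason (1985).

Besides textbook inequalities, we use two existing results.

**Theorem 1** (Latała, van Handel & Youssef, 2018). *If $g_{ij}$ are independent standard Gaussians and $B_{ij}\ge0$, then*
$$\Big(\mathbb E\big\|(\sqrt{B_{ij}}\,g_{ij})\big\|_{\rm op}\Big)^2\lesssim\max_i\sum_jB_{ij}+\max_j\sum_iB_{ij}+\max_{i,j}B_{ij}\ln(2ij).$$

This is their Theorem 1.1 for the symmetric dilation, with row $i$ at position $2i-1$ and column $j$ at position $2j$. The rearrangement in their statement can only decrease the last term.

**Lemma 2** (Talagrand's inequality; Bousquet, 2002). *Let $Y_1,\dots,Y_m$ be iid on a finite set, and let $Z=\sup_{f\in\mathcal F}\sum_t(f(Y_t)-\mathbb Ef(Y_t))$. Suppose $|f|\le b$ and $m\mathbb Ef(Y_1)^2\le V$ for all $f\in\mathcal F$. Then $Z\lesssim\mathbb EZ+\sqrt{V\ell}+b\ell$ with probability at least $1-e^{-\ell}$.*

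## 4. Performance of RC While an Item Is Undefeated

**Proposition 3** (RC can fail before time $\tau$). *If $m<\tau$, then (1) has a solution with $\|\hat\pi-\pi\|_1\ge2-2\pi_{\max}$ and $\|\hat\pi-\pi\|_\infty\ge1-\pi_{\max}$.*

Indeed, the point mass on an undefeated item solves (1). The duration of this obstruction depends on more than $\pi_{\max}$.

**Example 1.** Let a regular tournament on $k\ge3$ items beat all other items. Then $\pi_{\max}=1/k$, and coupon collecting gives $m_0\asymp n^2\ln k/k$. If $k<n$, then $\pi_{\min}=0$, so bounds involving $\pi_{\max}/\pi_{\min}$ do not apply.

**Example 2.** To a regular tournament on $n-1$ items, add an item that loses to exactly $k$ of them, where $1\le k\le n/\ln n$. Again $\pi_{\max}\asymp1/k$, but now $m_0\asymp n^2/k$.

## 5. Recovering Scores and Markov Sets under Arbitrary Preferences

The remaining proofs are in the supplementary material.

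**Theorem 4** (RC is entrywise accurate for every $P$). *Let $P$ be any preference matrix and let $\epsilon\in(0,1]$. With probability at least*
$$1-C\sum_{i=1}^n\exp(-c\,\epsilon^2\lambda w_i),$$
*the solution of (1) is unique and satisfies*
$$\|\hat\pi-\pi\|_1\le\epsilon,\qquad\|\hat\pi-\pi\|_\infty\le\epsilon\,\pi_{\max}.$$

For comparison, item $i$ is undefeated with probability roughly $e^{-\lambda d_i}$. This similarity gives part (a) below.

**Corollary 5** (Sample complexity of RC). *Let $\epsilon,\delta\in(0,1]$. The conclusion of Theorem 4 holds with probability at least $1-\delta$ under either of the following conditions:*

*(a) $m\ge C\,m_0(P)\,\epsilon^{-2}\ln(2/\delta)$;*

*(b) $\pi_{\max}\le1/k$ for some $k\ge1$, and $m\ge C\,n^2\ln(2k/\delta)/(k\epsilon^2)$.*

Take $\epsilon=\delta=\frac12$. Together with Proposition 3, part (a) shows that the sample complexity of RC lies between $m_0(P)$ and $Cm_0(P)$ for each individual $P$ with $\pi_{\max}\le\frac12$. If every item loses at least a fixed fraction of its comparisons in expectation, part (b) gives $O(n\ln n/\epsilon^2)$. Thus the BTL rate holds with arbitrary cycles.

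**Corollary 6** (RC ranks $W(P)$ at top). *Suppose $W(P)\ne[n]$ and either condition of Corollary 5 holds with $\epsilon=\Delta(P)/3$. Then RC ranks $W(P)$ at the top with probability at least $1-\delta$. For a noiseless tournament, it therefore ranks the Markov set at the top.*

The proof of Theorem 4 rests on a deterministic stability inequality, valid with absolute constants for all preference matrices (Lemma 11). It starts from the identity $P+P^\top=\mathbf 1^\top\mathbf 1-I$, which Brauer & Gentry (1968) used to locate tournament eigenvalues. We add slowly growing weights, in the manner of Combes & Thomas (1973), to get a Euclidean norm that dominates $\ell_1$ without a logarithmic loss. The sampling noise is small in this norm, and a clipped leave-one-out argument then controls each coordinate.

## 6. Recovering Scores When the Last Undefeated Item Loses

For $\ell_1$ error and small $\pi_{\max}$, the constant factor in Corollary 5(a) can be removed entirely.

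**Theorem 7** (RC succeeds at time $\tau$). *Let $P$ be any preference matrix with $\pi_{\max}\le\frac12$. Let $\hat\Pi_\tau$ be the set of probability vectors solving (1) for the first $\tau$ comparisons. Then*
$$\mathbb E\max_{\hat\pi\in\hat\Pi_\tau}\|\hat\pi-\pi\|_1\le\frac{C}{\sqrt{\ln(1/\pi_{\max})}}.$$

Along any sequence of matrices with $\pi_{\max}\to0$, the worst error is therefore $2-o(1)$ after $\tau-1$ comparisons, and tends to $0$ in probability after $\tau$ comparisons. The time $\tau$ can be read off the data.

At time $\tau$ some items have very few losses, so Theorem 4 does not apply. The proof separates these items and shows that they neither hold nor redirect much of the walk.

## 7. A Matching Lower Bound

Let $\mathcal P_n(k,\Delta)$ be the set of preference matrices with $\pi_{\max}\le1/k$, $W(P)\neq[n]$ and $\Delta(P)\ge\Delta$.

**Theorem 8** (RC is minimax optimal). *Let $k$ be an integer with $4\le k\le n/4$, and let $0<\Delta\le\frac18$. Suppose an algorithm, given $m$ uniformly sampled comparisons, ranks $W(P)$ at the top with probability at least $\frac23$ for every $P\in\mathcal P_n(k,\Delta)$. Then*
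$$m\ge c\,\frac{n^2\ln k}{k\Delta^2}.$$
*If also $\Delta\ge C\sqrt{\ln k/k}$, the bound holds even when success is required only on the noiseless tournaments in $\mathcal P_n(k,\Delta)$.*

Corollary 6 matches both statements up to a constant factor.

## 8. Conclusion

Under uniform sampling, count-based RC needs no parametric model, transitivity or lower bound on the scores. When $\pi_{\max}\le\frac12$, its sample complexity at constant accuracy has the order of the time at which every item has lost. When $\pi_{\max}\to0$, that time is the exact threshold for $\ell_1$ consistency. We have not treated unknown nonuniform sampling, or the Markov set of the majority tournament of a noisy matrix.

# Supplementary Material

## A. A Stability Inequality for All Preference Matrices

**Lemma 9.** *We have $w_i\ge i/2$. Every probability vector with $\pi Q=0$ satisfies $\pi_i\le1/w_i$ and $\pi_{\max}\ge1/(2w_1)$.*

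*Proof.* Counting pairs inside $[i]$ gives $iw_i\ge\sum_{k\le i}w_k\ge\binom i2+\frac i2=\frac{i^2}{2}$. Substituting $p_{ij}=1-p_{ji}$ in $(\pi Q)_j=0$ gives
$$(d_j+1)\pi_j+\sum_ip_{ji}\pi_i=1.\tag{2}$$
The left side lies between $w_j\pi_j$ and $2w_j\pi_{\max}$. ∎

Fix $\alpha=1/100$ and define
$$\phi_1=1,\qquad\phi_{i+1}=\phi_i(1+\alpha/w_i),\qquad v_i=w_i\phi_i,\qquad u_i=w_i/\phi_i.$$
We use the two norms
$$\|x\|^2=\sum_iv_ix_i^2,\qquad\|r\|_*^2=\sum_ir_i^2/u_i.$$

**Lemma 10** (Properties of the weights).

*(a) For $i\le j$, we have $\phi_j/\phi_i\le(ew_j/w_i)^{2\alpha}$ and $u_j\ge u_i/2$. Also $v_j\ge u_j\ge j^{3/4}/4$.*

*(b) $\sum_i1/v_i\le102$, and hence $\|x\|_1\le11\|x\|$.*

*(c) $\sum_jp_{ij}/(v_iu_j)\le102/w_i$ for every $i$.*

*(d) Let $A>0$ and $\ell\ge2$. If $w_i\ge A(\ell+\ln i)$ for all $i$, then $u_i\ge A(\ell+\ln i)/2$ for all $i$.*

*Proof.* (a) By Lemma 9,
$$\sum_{k=i}^{j-1}\frac1{w_k}\le\int_0^{2w_j}\min\Big(\frac1{w_i},\frac2s\Big)ds=2+2\ln\frac{w_j}{w_i}.$$
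This gives the first claim, and hence $u_j/u_i\ge e^{-2\alpha}$. Taking $i=1$ and using $w_1\ge\frac12$ gives $u_j\ge(2w_j)^{1-2\alpha}/(2e^{2\alpha})\ge j^{3/4}/4$.

(b) Sum the inequalities $1/\phi_i-1/\phi_{i+1}\ge\alpha/((1+2\alpha)v_i)$, and then apply Cauchy–Schwarz.

(c) We have $\sum_{j<i}1/u_j=(\phi_i-1)/\alpha\le100\phi_i$ and $\sum_{j>i}p_{ij}/u_j\le2d_i/u_i\le2\phi_i$.

(d) Fix $j$ and put $b=A(\ell+\ln j)\le w_j$. The function $(\ell+\ln s)/\sqrt s$ decreases on $[1,\infty)$, so $w_i\ge b\sqrt{i/j}$ for $i\le j$. Hence
$$\sum_{i\le j}\frac1{w_i}\le\int_0^j\min\Big(\frac{\sqrt{j/s}}b,\frac2s\Big)ds\le4+4\ln\frac{w_j}b.$$
For the last step, the integral is at most $2j/b\le4$ if $j\le2b$. Otherwise split it at $s=4b^2/j$ and use $j\le2w_j$. It follows that $\phi_j\le(ew_j/b)^{4\alpha}\le2w_j/b$. ∎

**Lemma 11** (Stability). *For every preference matrix and every $x\in\mathbb R^n$,*
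$$\|x\|\le2\|xQ\|_*+\Big|\sum_ix_i\Big|.$$
*In particular, $\pi$ is unique and $\|\pi\|\le1$.*

*Proof.* Write $|y|_w^2=\sum_iw_iy_i^2$. For $i<j$, put $\omega_{ij}=(w_j/w_i)^{1/4}$. For each $j$, Lemma 9 gives $\sum_{i<j}\omega_{ij}^2\le2\sqrt{2jw_j}\le4w_j$. Also $\sum_jp_{ij}\le w_i$. By Cauchy–Schwarz,
$$\sum_{i<j}p_{ij}\omega_{ij}|y_iz_j|\le2|y|_w|z|_w.\tag{3}$$

Let $\theta_{ij}=\sqrt{\phi_j/\phi_i}$ and $s=1+\ln(w_j/w_i)$. Lemma 10(a) gives $0\le\ln\theta_{ij}\le\alpha s$. Using convexity of $\sinh$,
$$\theta_{ij}\le1.3\,\omega_{ij},\qquad0\le\theta_{ij}-\theta_{ij}^{-1}\le8\alpha\sinh(s/4)\le5.2\,\alpha\,\omega_{ij}.\tag{4}$$

Put $r=xQ$ and $S_j=\sum_{i>j}x_i$ for $0\le j\le n$. Substituting $p_{ij}=1-p_{ji}$ for $i>j$ gives
$$r_j=S_j-d_jx_j+\sum_{i<j}x_ip_{ij}-\sum_{i>j}x_ip_{ji}.\tag{5}$$
Let $g_i=\sqrt{\phi_i}\,x_i$, and write $A=\|x\|=|g|_w$, $R=\|r\|_*$ and $T=\|(S_1,\dots,S_n)\|_*$.

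For any vector $y$, we have $\|y\|_*=\sup_{|z|_w\le1}\sum_j\sqrt{\phi_j}\,y_jz_j$. By (3) and (4), the last three terms of (5) therefore have $*$-norms at most $A$, $2.6A$ and $2A$. Hence $T\le R+6A$.

Next, $2S_jx_j=S_{j-1}^2-S_j^2-x_j^2$ and $\phi_{j+1}-\phi_j=\alpha/u_j$. Summation by parts gives
$$2\sum_j\phi_jS_jx_j=S_0^2+\alpha T^2-\sum_j\phi_jx_j^2.$$
Multiply (5) by $\phi_jx_j$ and sum over $j$. We obtain
$$A^2=-\sum_j\phi_jr_jx_j+\frac{S_0^2}2+\frac{\alpha T^2}2+\sum_{i<j}p_{ij}g_ig_j(\theta_{ij}-\theta_{ij}^{-1}).$$
The right side is at most $RA+S_0^2/2+\alpha(R^2+36A^2)+10.4\alpha A^2$. Thus
$$0.53A^2-RA\le0.01R^2+0.5S_0^2.$$
At $A=2R+|S_0|$ the left side is already at least the right side, and beyond that point it is strictly increasing. So $A\le2R+|S_0|$. ∎

## B. The Sampling Noise

**Lemma 12.** *Consider finitely many independent random pairs, not necessarily identically distributed. For $(i,j)\in[n_1]\times[n_2]$, let $N_{ij}$ count those equal to $(i,j)$; other values are ignored. Suppose $\mathbb EN_{ij}=\lambda_ip_{ij}$, where $p_{ij}\in[0,1]$ and $\lambda_i\ge\lambda>0$. Let $\ell\ge2$, $\beta>0$ and numbers $a_i,b_j$ satisfy:*

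1. *$a_i\ge i^{3/4}/4$ and $b_j\ge j^{3/4}/4$;*
2. *$\lambda a_i\ge\beta(\ell+\ln i)$ and $\lambda b_j\ge\beta(\ell+\ln j)$;*
3. *all row and column sums of $(p_{ij}/(a_ib_j))$ are at most $102\lambda/(\beta\ell)$.*

*Then the matrix $X_{ij}=(N_{ij}/\lambda_i-p_{ij})/\sqrt{a_ib_j}$ satisfies $\mathbb E\|X\|_{\rm op}\lesssim\sigma$, where $\sigma^2=(\beta^{-1}+\beta^{-2})/\ell$.*

*Proof.* Put $c_{ij}=1/(\lambda_i\sqrt{a_ib_j})$. Condition 2 gives
$$c_{ij}\le\frac1{\beta\ell}\le\sigma^2,\qquad c_{ij}^2\ln(2ij)\le\frac1{\beta^2\ell}\le\sigma^2.\tag{6}$$
Symmetrize with one Gaussian multiplier per random pair. Given the pairs, the resulting matrix has independent Gaussian entries of variances $B_{ij}=N_{ij}c_{ij}^2$. By Jensen's inequality, it suffices to bound the expectation of each maximum in Theorem 1 by $C\sigma^2$.

The row sum $\sum_jB_{ij}$ is a sum of independent terms in $[0,\sigma^2/\ln(2i)]$. Its mean is at most $102\sigma^2$ by condition 3. Since $e^y\le1+2y$ on $[0,1]$, the exponential Markov inequality gives
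$$\Pr\Big(\sum_jB_{ij}>s\sigma^2\Big)\le(2i)^{204-s}.$$
Summing over $i$ and integrating over $s\ge206$ bounds the first maximum. The same argument applies to columns.

In the third maximum, entries with $N_{ij}\le3$ contribute at most $3\sigma^2$. For the others, (6) and condition 1 give
$$B_{ij}\ln(2ij)=\frac{N_{ij}}{\lambda_i}\,c_{ij}\,\frac{\ln(2ij)}{\sqrt{a_ib_j}}\lesssim\sigma^2\frac{N_{ij}}{\lambda_i}(ij)^{-1/3}.$$
As $N_{ij}$ is a sum of independent indicators, its fourth factorial moment is at most $\lambda_i^4$. Hence $\mathbb E[N_{ij}^4\mathbf 1(N_{ij}\ge4)]\le11\lambda_i^4$. Bounding the maximum by the $\ell_4$ norm, its expectation is at most $C\sigma^2\big(\sum_{i,j}(ij)^{-4/3}\big)^{1/4}\lesssim\sigma^2$. ∎

For a preference matrix, Lemma 10 shows that all three conditions hold with $a=v$ and $b=u$ whenever
$$\lambda w_i\ge2\beta(\ell+\ln i)\quad\text{for all }i.\tag{7}$$

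## C. Proofs for Section 5

### C.1. Proof of Theorem 4

Let $\eta=c_0\epsilon$, where $c_0\le\frac12$ is a small absolute constant. Implied constants below do not depend on $c_0$. Put $\delta=\sum_ie^{-\eta^2\lambda w_i}$. We must bound the failure probability by $C\delta$, so we may assume $\ell:=\ln(1/\delta)\ge2$.

Let $\ell_i=\ell+\ln i$. Since $ie^{-\eta^2\lambda w_i}\le\delta$, Lemma 10(d) gives
$$\ell_i\le\eta^2\lambda w_i,\qquad\ell_i\le2\eta^2\lambda u_i.\tag{8}$$
Also $\sum_ie^{-2\ell_i}\le\delta$.

Define $E_{ij}=N_{ij}/\lambda-p_{ij}$, $\nu_i=\sum_jE_{ij}$ and $F=E-\operatorname{diag}(\nu)$. Equation (1) reads $\hat\pi(Q+F)=0$.

**Step 1: the noise is small.** Condition (7) holds with $\beta=1/(2\eta^2)$. So the matrix $X_{ij}=E_{ij}/\sqrt{v_iu_j}$ has $\mathbb E\|X\|_{\rm op}\lesssim\eta$.

Apply Lemma 2 to the (loser, winner) pairs and the functions $f(i,j)=y_iz_j/(\lambda\sqrt{v_iu_j})$, where $y,z$ are Euclidean unit vectors. By (8) and Lemma 10(c), we may take $b=2\eta^2/\ell$ and $V=102\eta^2/\ell$. Thus $\|X\|_{\rm op}\lesssim\eta$ with probability at least $1-\delta$.

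Bernstein's inequality and (8) give $|\nu_i|\lesssim\eta w_i$ with probability at least $1-2e^{-2\ell_i}$. So, outside an event of probability $3\delta$, for all $y$ and $j$,
$$\|yF\|_*\lesssim\eta\|y\|,\qquad\sum_i\frac{E_{ij}^2}{v_i}\lesssim\eta^2u_j,\qquad|\nu_j|\lesssim\eta w_j.\tag{9}$$
The middle bound holds because each column of $X$ has length at most $\|X\|_{\rm op}$.

**Step 2: clipped equations.** Put $\kappa_i=4/(w_1\phi_i)$. Lemmas 9 and 10(a) give $\pi_i\le1/(u_i\phi_i)\le\kappa_i/2$. Let $[x]$ denote the vector obtained by projecting each $x_i$ onto $[-\kappa_i,\kappa_i]$.

For any matrix $F'$ with zero row sums, the system
$$xQ+[x]F'=0,\qquad\sum_ix_i=1\tag{10}$$
has a solution. Indeed, by Lemma 11 the map $L:y\mapsto yQ$ is a bijection of the zero-sum hyperplane. The map $x\mapsto\pi-L^{-1}([x]F')$ is continuous with bounded range, so Brouwer's theorem gives a fixed point.

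Let $F^j$ be the contribution of column $j$ of $E$ to $F$. Its row $i\neq j$ has $E_{ij}$ in position $j$ and $-E_{ij}$ in position $i$, and all its other entries vanish. Let $x$ solve (10) for $F$. Let $x^j$ solve (10) for $F-F^j$, chosen as a function of the counts $N_{ik}$ with $k\ne j$. Put
$$z^j=[x^j],\qquad\xi_j=\sum_iz^j_iE_{ij},\qquad\rho_j=u_j/w_1\ge\tfrac12.$$

**Step 3: the omitted column.** We claim that, with probability at least $1-4e^{-2\ell_j}$,
$$|\xi_j|\lesssim\eta\,(\rho_j+\|z^j\|_1).\tag{11}$$
Let $g=\sum_ip_{ij}$. If $g=0$, then $\xi_j=0$. Otherwise let $M$ be the number of wins of $j$. Bernstein's inequality gives $|M-\lambda g|\lesssim\sqrt{\lambda g\ell_j}+\ell_j$, except with probability $2e^{-2\ell_j}$.

Condition on which comparisons $j$ won and on all the other comparisons. This fixes $M$ and $z^j$. The losers $I_1,\dots,I_M$ against $j$ are then iid with law $(p_{ij}/g)_i$. Put $b=4/w_1\ge\|z^j\|_\infty$ and $s=\sum_i|z^j_i|p_{ij}$, so that $s\le\min(\|z^j\|_1,bg)$. With $\bar z=\sum_iz_i^jp_{ij}/g$,
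$$\lambda\xi_j=\sum_{t=1}^M(z^j_{I_t}-\bar z)+(M-\lambda g)\bar z.$$
Apply Bernstein's inequality conditionally to the sum. Except with further probability $2e^{-2\ell_j}$,
$$\lambda|\xi_j|\lesssim\sqrt{Mbs\ell_j/g}+b\ell_j+|M-\lambda g|\,s/g\lesssim\sqrt{\lambda bs\ell_j}+b\ell_j.$$
By (8), $b\ell_j/\lambda\le8\eta^2\rho_j$. This proves (11).

**Step 4: removing the clipping.** With probability at least $1-7\delta$, both (9) and (11) hold for all $j$. We work on this event.

Let $y=x-\pi$. Then $yQ=-[x]F$, so Lemma 11 gives $\|y\|\lesssim\eta(1+\|y\|)$. For small $c_0$,
$$\|y\|_1\lesssim\|y\|\lesssim\eta.\tag{12}$$

Let $D_j=\|x-x^j\|$. Subtracting the two systems gives
$$(x-x^j)Q=-([x]-z^j)F-z^jF^j.$$
Clipping is a contraction in each coordinate. So Lemma 11 and (9) give $D_j\lesssim\eta D_j+\|z^jF^j\|_*$. Since $\kappa_i^2/u_i=16/(w_1^2v_i)$, (9) also gives
$$\|z^jF^j\|_*^2=\frac{\xi_j^2}{u_j}+\sum_{i\ne j}\frac{(z_i^jE_{ij})^2}{u_i}\lesssim\frac{\xi_j^2}{u_j}+\frac{\eta^2u_j}{w_1^2}.$$
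Hence $\sqrt{u_j}\,D_j\lesssim|\xi_j|+\eta\rho_j$.

Moreover, $\|z^j\|_1\lesssim1+D_j\lesssim\rho_j+\sqrt{u_j}\,D_j$. Insert this in (11) and absorb the small multiple of $\sqrt{u_j}\,D_j$. We get
$$|\xi_j|+\sqrt{u_j}\,D_j\lesssim\eta\rho_j.\tag{13}$$

Coordinate $j$ of $yQ=-[x]F$ can be written as
$$w_jy_j=\Big(\frac{y_j}2+\sum_iy_ip_{ij}\Big)+\xi_j+\sum_i([x]_i-z_i^j)E_{ij}-[x]_j\nu_j.$$
By (9) and Cauchy–Schwarz, the four terms are bounded in absolute value by $\|y\|_1$, $|\xi_j|$, $C\eta\sqrt{u_j}\,D_j$ and $C\eta\kappa_jw_j$. Each is $O(\eta\rho_j)$, by (12), (13) and the identity $\kappa_jw_j=4\rho_j$. Therefore
$$|y_j|\lesssim\eta\kappa_j\lesssim\eta\,\pi_{\max}.\tag{14}$$

For small $c_0$ this gives $|y_j|\le\kappa_j/2$. So $[x]=x$ and $x(Q+F)=0$. Any solution $\hat\pi$ of (1) now satisfies $(\hat\pi-x)Q=-(\hat\pi-x)F$. Lemma 11 and (9) give $\|\hat\pi-x\|\lesssim\eta\|\hat\pi-x\|$, so $\hat\pi=x$. The theorem follows from (12) and (14). ∎

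### C.2. Proofs of Corollaries 5 and 6

(a) Assume $m_0<\infty$. Let $q_i=d_i/\binom n2\le\frac23$ and $\lambda_0=m_0/\binom n2$. The loss counts are multinomial, and hence negatively associated (Joag-Dev & Proschan, 1983). Using $1-q_i\ge e^{-2q_i}$,
$$\tfrac12\le\Pr(\tau\le m_0)\le\prod_i\big(1-(1-q_i)^{m_0}\big)\le\exp\Big(-\sum_ie^{-2\lambda_0d_i}\Big).$$
Thus $\sum_ie^{-2L\lambda_0w_i}\le(\ln2)^L$ for every $L\ge1$. Apply Theorem 4, taking $L$ to be a large multiple of $\ln(2/\delta)$.

(b) Lemma 9 gives $w_i\ge\max(k,i)/2$. If $L=c\epsilon^2\lambda k/2\ge1$, the sum in Theorem 4 is at most $\sum_{i\ge1}e^{-L\max(1,i/k)}\le3ke^{-L}$. It suffices that $L$ be a large multiple of $\ln(2k/\delta)$.

Corollary 6 follows because two errors of size $\Delta(P)\pi_{\max}/3$ cannot close a gap of $\Delta(P)\pi_{\max}$. ∎

## D. Proof of Theorem 7

By (2), $\pi_{\max}\le\frac12$ forces every $d_i>0$, so $\tau$ is almost surely finite. Put $a=w_1\asymp1/\pi_{\max}$ and $K=\ln a$. The error never exceeds $2$. We may therefore assume that $a$ is large, and discard events of probability $O(K^{-1/2})$, which we call *negligible*. Note that $n\ge2a$ and $d_i\ge\max(a,i)/4$.

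Let the comparisons arrive at the points of a Poisson process of rate $\binom n2$. The loss counts $N_i(s)$ are then independent Poisson processes of rates $d_i$. Given these processes, the winners are independent, and the winner against $i$ has law $(p_{ij}/d_i)_j$. The arrival time $t$ of comparison number $\tau$ depends only on the loss processes. Below, $N_i$ and $N_{ij}$ denote counts at time $t$, so every $N_i\ge1$.

**Step 1: the loss counts.** Define $s_1$ by $\sum_ie^{-s_1d_i}=K$, and let $s_0=\max(s_1,1/(aK))$. Then
$$\Pr(t\le s_0)\le e^{-K}+\frac{d_1}{aK},\qquad\Pr(t>a^{-0.9})\le\sum_ie^{-a^{-0.9}\max(a,i)/4}.$$
Both events are negligible. Since $ie^{-s_0d_i}\le K$,
$$s_0d_i\ge\tfrac12\ln i\quad\text{for }i>a^{1/4}.\tag{15}$$

Let $\theta=1/100$. Call $i$ *deficient* if $N_i(s)<\theta sd_i$ for some $s\ge s_0$. At such a time, the mean-one martingale $\theta^{N_i(s)}e^{(1-\theta)sd_i}$ exceeds $e^{0.9s_0d_i}$. By the maximal inequality, $i$ is deficient with probability at most $e^{-0.9s_0d_i}$.

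By Hölder's inequality, these probabilities sum to at most $a^{0.2}K^{0.9}$ over $i\le a^2$. Over $i>a^2$ they sum to at most $1$, because $s_0d_i\ge i/(4aK)$. So having more than $a^{1/4}$ deficient items is negligible.

Finally, let
$$D_i=\sup_{s\ge s_0}\Big|\frac{N_i(s)}{sd_i}-1\Big|,\qquad H=\sum_{i>a^{1/4}}\pi_iD_i.$$
The process $N_i(s)/s$ is a reverse martingale. Doob's $L^2$ inequality gives $\mathbb ED_i\le2/\sqrt{s_0d_i}$, and so $\mathbb EH\lesssim K^{-1/2}$ by (15).

We now condition on loss processes that avoid the three negligible events. Let $B$ consist of the deficient items and the items $i\le a^{1/4}$, and let $G=[n]\setminus B$. Then $|B|\le2a^{1/4}$. Put $U=K/t\ge a^{0.9}$.

**Step 2: losses of items in $G$.** The restriction $P'$ of $P$ to $G$ is a preference matrix. Primes denote its associated quantities. For the rest of this proof, $\|\cdot\|$ and $\|\cdot\|_*$ are its norms on $\mathbb R^G$.

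We have $w_i'\ge w_i-|B|\ge w_i/2$. So the $k$-th smallest of the $w'_i$ is at least $w_{k+\lfloor a^{1/4}\rfloor}/2$, which by (15) is at least $(K+\ln k)/(20t)$. Lemma 10(a,d) gives
$$u'_j\ge\max(a/4,\ U/40)\quad\text{for }j\in G.\tag{16}$$

For $i\in G$, put $\lambda_i=N_i/d_i\ge\theta t$ and $E_{ij}=N_{ij}/\lambda_i-p_{ij}$. Conditionally, $\mathbb EN_{ij}=\lambda_ip_{ij}$. Apply Lemma 12 twice, with $\lambda=\theta t$, $\ell=K$, $\beta=\theta/40$ and row weights $v'$, ordering $G$ by $w'$.

- For the columns in $G$, use weights $u'$. Condition (7) was just verified.
- For the columns in $B$, use the constant weight $U$. The column parts of conditions 1 and 2 hold because $U\ge|B|$ and $\ln|B|\le K$. Condition 3 holds because the row sums are at most $2|B|/(aU)\le1/U$ and the column sums are at most $102/U$.

Let $Z$ be the sum of the two operator norms. Then $\mathbb EZ\lesssim K^{-1/2}$, and for all $x\in\mathbb R^G$,
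$$\|(xE)_G\|_*\le Z\|x\|,\qquad\|(xE)_B\|_2\le Z\sqrt U\,\|x\|.\tag{17}$$
Outside a negligible event, $Z$ is below any prescribed positive constant.

**Step 3: losses of items in $B$.** For $b\in B$, put $h_{bj}=N_{bj}/N_b$. The rows of $h$ are independent probability vectors, with $\mathbb Eh_{bj}=p_{bj}/d_b\le2/a$. So each of the sums
$$\sum_{b,b'\in B}h_{bb'}\qquad\text{and}\qquad\sum_{b\ne b'\in B}\ \sum_jh_{bj}h_{b'j}$$
has mean at most $2|B|^2/a\le8a^{-1/2}$. Outside a negligible event, both are at most $\frac12$. The first bounds the operator norm of the $B\times B$ block of $h$. The second gives $\|fh\|_2^2\le2\|f\|_2^2$ on expanding the square. With (16), for all $f\in\mathbb R^B$,
$$\|(fh)_B\|_2\le\tfrac12\|f\|_2,\qquad\|(fh)_G\|_*\lesssim\|f\|_2/\sqrt U.\tag{18}$$

**Step 4: the balance equations.** Take any $\hat\pi\in\hat\Pi_\tau$ and a positive multiple $\tilde\pi$ of it. Put $x_i=\tilde\pi_i\lambda_i$ for $i\in G$, and $f_b=\tilde\pi_bN_b$ for $b\in B$. Equation (1) says that
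$$\sum_{i\in G}x_i(p_{ij}+E_{ij})+(fh)_j=\begin{cases}d_jx_j,&j\in G,\\ f_j,&j\in B.\end{cases}$$
The equations on $B$, together with (17), (18) and Lemma 10(b), give
$$\|f\|_2\lesssim\big(\sqrt{|B|}+Z\sqrt U\big)\|x\|.\tag{19}$$
In particular $x\ne0$, and we choose the multiple so that $\sum_ix_i=1$.

The equations on $G$ give $(xQ')_j=(d_j-d_j')x_j-(xE)_j-(fh)_j$. Hence
$$\|xQ'\|_*\lesssim\Big(\frac{|B|}a+Z+\sqrt{\frac{|B|}U}\Big)\|x\|\lesssim(Z+a^{-1/4})\|x\|.$$
Lemma 11 for $P'$ now gives $\|x\|\le2$.

Let $\pi_G$ be the restriction of $\pi$ to $G$. Then
$$(\pi_GQ')_j=(d_j-d'_j)\pi_j-\sum_{b\in B}\pi_bp_{bj}.$$
By Lemma 9, this vector has $\ell_\infty$ norm at most $|B|/a$ and $\ell_1$ norm at most $2|B|$. By (16), its $*$-norm is $O(|B|/a)$. Also $\sum_{i\in G}(x_i-\pi_i)=\sum_{b\in B}\pi_b\le|B|/a$. Lemmas 11 and 10(b), applied to $x-\pi_G$, yield
$$\|x-\pi_G\|_1\lesssim Z+a^{-1/4}.$$

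**Step 5: returning to $\hat\pi$.** Let $y=t\tilde\pi$. For $i\in G$, we have $y_i=x_i\cdot td_i/N_i$. The factor $td_i/N_i$ is at most $1/\theta$ and is within $D_i/\theta$ of $1$. So
$$\sum_{i\in G}|y_i-\pi_i|\le(\|x-\pi_G\|_1+H)/\theta.$$
On $B$, we use $N_b\ge1$ and (19):
$$\sum_{b\in B}y_b\le t\sqrt{|B|}\,\|f\|_2\lesssim t|B|+\sqrt{t|B|K}\lesssim a^{-1/4}.$$
Since $\hat\pi=y/\|y\|_1$, we conclude that
$$\|\hat\pi-\pi\|_1\le2\|y-\pi\|_1\lesssim Z+H+a^{-1/4}.$$
This bound does not depend on the choice of $\hat\pi$. Taking expectations, and adding the negligible events, gives $O(K^{-1/2})$. ∎

## E. Proof of Theorem 8

Fix a core of $K=4k$ items that beat all other items with probability $1$, and fix a noiseless tournament on the other items. In $P^0$, all comparisons inside the core are fair. For each core item $s$, obtain $P^s$ by letting $s$ beat each other core item with probability $\frac12+\Delta$.

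The score vector $\pi$ of $P^s$ is supported on the core. By detailed balance, for core items $j\ne s$,
$$\frac{\pi_j}{\pi_s}=\frac{1-2\Delta}{1+2\Delta}\in\Big[\frac35,\ 1-3\Delta\Big].$$
Hence $1/K\le\pi_s\le2/K$, $W(P^s)=\{s\}$ and $P^s\in\mathcal P_n(k,\Delta)$.

The Kullback–Leibler divergence of the sample under $P^s$ from the sample under $P^0$ is at most $4\lambda K\Delta^2$. By Fano's inequality, a uniformly random $s$ is identified with probability at most $(4\lambda K\Delta^2+\ln2)/\ln K$. Since $K\ge16$, success probability $\frac12$ requires
$$\lambda\ge\frac{\ln K}{16K\Delta^2}.\tag{20}$$
This proves the first claim.

For the second claim, draw a noiseless tournament $T$ by orienting each pair independently according to $P^s$. A sample from this random $T$ can be simulated from a sample from $P^s$, without knowing $s$: whenever a pair recurs, repeat its first outcome. It therefore suffices to show that, with probability at least $\frac34$, we have $T\in\mathcal P_n(k,\Delta)$ and $W(T)=\{s\}$. The algorithm then identifies $s$ with probability at least $\frac12$, and (20) applies.

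Both score vectors are supported on the core, so we restrict to it. Primes denote quantities associated with $T$. Let $\zeta=\sqrt{\ln K/K}$. The hypotheses on $\Delta$ force $K$ to be large. The vector $r=\pi Q'$ has coordinates
$$r_j=\sum_i(\pi_i+\pi_j)(T_{ij}-p^s_{ij}).$$
By Hoeffding's inequality and a union bound, with probability at least $\frac34$ we have $\|r\|_\infty\lesssim\zeta$ and $w'_j\ge K/4$ for all $j$.

On this event $u'_j\ge K/8$, so Lemmas 11 and 10(b) give $\|\pi-\pi'\|_1\lesssim\zeta$. Coordinate $j$ of $(\pi-\pi')Q'=r$ then gives
$$w_j'|\pi_j-\pi_j'|\le\|\pi-\pi'\|_1+|r_j|\lesssim\zeta.$$
If the constant in the hypothesis on $\Delta$ is large enough, it follows that $\|\pi-\pi'\|_\infty\le\Delta\pi_s/2$. Therefore $W(T)=\{s\}$, $\Delta(T)\ge\Delta$ and $\pi'_{\max}\le4/K=1/k$. ∎
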